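\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Rsel}{\mathrm{Reg}^{\mathrm{sel}}_n}
\newcommand{\Ravg}{\mathrm{Reg}^{\mathrm{avg}}_n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf Expected Shortfall Model Averaging\\ under Every Attainable Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model averaging for expected shortfall (ES) is known to be optimal for a surrogate of ES, or for one scoring function fixed in advance. This paper determines what can be achieved when all candidate models may be wrong and the data may be arbitrarily dependent. No measure of the accuracy of ES alone can be optimized. A smooth criterion for the pair of value-at-risk and ES can be optimized if and only if it is the excess risk of a Fissler--Ziegel score. One deterministic, tuning-free, polynomial-time rule optimizes all of these criteria at once. With $M$ candidates, $n$ observations and level $\tau$, it performs under every score as well as the best weighted average matched to that score, up to the minimax remainder $\sqrt{\log M/(n\tau)}$. Under regularity conditions, the minimax regret against the best candidate is of order $\log M/(n\tau)$ for one score and $\log M/(n\tau)+(n\tau)^{-2/3}$ for all scores together. With arithmetic averages in place of matched ones, the problem becomes computationally hard.
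\end{abstract}

\noindent{\it Keywords:} Asymptotic optimality; Elicitability; Forecast combination; Minimax regret; Value-at-Risk

\section{Introduction}

Banks report expected shortfall (ES) to their supervisors, and central banks use it to summarize downside risks to growth. In both settings many forecasting models compete and none is believed to be correct, so their forecasts are often combined. For a response with law $P$ and distribution function $F$, the value-at-risk (VaR) and ES at level $\tau$ are
\[
\VaR_\tau(P)=\inf\{y:F(y)\ge\tau\},\qquad \ES_\tau(P)=\frac1\tau\int_0^\tau\VaR_u(P)\,du .
\]

Combining ES forecasts requires a criterion, and the choice is not obvious. No scoring function is minimized in expectation by ES alone (Gneiting, 2011). The pair of VaR and ES does have consistent scoring functions, but they form a family indexed by two arbitrary monotone functions (Fissler and Ziegel, 2016). When forecasts are misspecified, different consistent scores rank them differently (Patton, 2020). Weights that are optimal for one user may therefore be poor for another. Ehm et al.\ (2016) and Ziegel et al.\ (2020) show how to check whether one forecast dominates another under all scores.

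Model averaging methods respond to this difficulty in two ways. The first fixes one joint score and minimizes it over the weights (Taylor, 2020; Jiao et al., 2025). The resulting problem is not convex, and the guarantee concerns that score only. The second, due to Wu, Zhang and Zeng (2026), builds on two-step ES regression (Barendse, 2020; He, Tan and Zhou, 2023). It averages quantile models first and then averages least squares fits to a pseudo response. This is fast, and it is asymptotically optimal for a pseudo-ES that depends on the first stage. To reach the true ES, Wu, Zhang and Zeng need their Assumption 10(iv), which asks the first stage to be nearly correct. Two questions are left open. For which criteria is optimal averaging possible when nothing is nearly correct? And must the forecaster choose among those criteria?

This paper answers both questions, and its contributions are as follows. First, we characterize the attainable criteria (Theorem~\ref{t:char}). We allow any smooth measure of the distance between a forecast and a conditional law, and any forecasting method. The attainable criteria are exactly the excess risks of Fissler--Ziegel scores. Second, we construct one forecast that is optimal for all of them simultaneously (Theorem~\ref{t:univ}). Under each score it competes with every weighted average formed in the way that is natural for that score. The guarantee holds for every sequence of data, and each forecast is obtained by solving two monotone equations in one unknown. Third, we find the cost of not choosing a score, up to constant factors (Theorems~\ref{t:fast} and~\ref{t:lower}). Table~\ref{tab} gives the rates. The cost is nil in the worst case, and in regular problems it is an additive term that does not depend on the number of models. Finally, we show that the computational burden of joint arithmetic averaging is intrinsic (Theorem~\ref{t:hard}).

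\begin{table}[ht]
\centering
\caption{Minimax expected regret, where $k=n\tau$ and $2\le M\le 2^k$}\label{tab}
\begin{tabular}{llll}
\toprule
Conditions & Benchmark & One score & All scores at once\\
\midrule
Assumption 1 & best matched average & $\sqrt{\log M/k}$ & $\sqrt{\log M/k}$\\
Assumptions 1 and 2 & best candidate & $\log M/k$ & $\log M/k+k^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

In learning theory, a forecast that is optimal for many losses is called an omnipredictor (Gopalan et al., 2022). Square-root rates are known for binary outcomes (Okoroafor, Kleinberg and Kim, 2025; Gibbs and Tibshirani, 2025), and Hu, Tian and Yang (2026) treat finitely many classes. The general method of Lee et al.\ (2022) could be applied to a grid of forecasts and scores. It would give a randomized VaR and ES forecast that competes with the individual candidates. Like several of these works, we follow Blackwell (1956). Our rule is deterministic and needs no grid, and it competes with all weights at the optimal rate in $\tau$.

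Several other ideas are borrowed. Matched averages extend the quasi-arithmetic pools of Neyman and Roughgarden (2023), and Chernov and Vovk (2009) let each expert bring its own loss. The exponent $2/3$ is familiar from online isotonic regression and calibration (Kot{\l}owski, Koolen and Malek, 2016; Luo, Senapati and Sharan, 2025). Theorem~\ref{t:char} is related to the characterization of Bregman divergences by Banerjee, Guo and Wang (2005). The last step of its proof is the argument of Osband (1985) and Fissler and Ziegel (2016). That argument assumes that the criterion is an expected score, whereas here this is the conclusion.

Section~\ref{s:method} describes the scores and the forecasting rules. Section~\ref{s:theory} states the theorems, and Section~\ref{s:concl} concludes. The proofs are in the Appendix.

\section{Methodology}\label{s:method}

Responses $Y_1,Y_2,\ldots$ arrive in sequence. Let $\mathcal F_{t-1}$ be the information available before $Y_t$ is seen, including any predictors. Let $P_t$ and $\E_{t-1}$ denote the conditional law of $Y_t$ and the conditional expectation given $\mathcal F_{t-1}$. There are $M\ge2$ candidate forecasts $f_{tm}=(v_{tm},e_{tm})$ of VaR and ES. They are $\mathcal F_{t-1}$-measurable, so they may come from models re-estimated on rolling or recursive windows. We assume that all forecasts lie in a known bounded interval, which we rescale to $[0,1]$. The response may be unbounded. A \emph{rule} produces a forecast $\wh f_t=(\wh v_t,\wh e_t)$ from the available information, possibly with randomization. Throughout, $0<\tau\le1/2$ and $k=n\tau\ge1$.

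Write $x_+=\max(x,0)$ and let $\wt y(v)=v-\tau^{-1}(v-y)_+$ be the usual pseudo response. The function $\psi(v,P)=\E_P\wt Y(v)$ is concave in $v$. It is maximized at $\VaR_\tau(P)$, where it equals $\ES_\tau(P)$. Following Ziegel et al.\ (2020), define for $\theta\in[0,1]$ and $f=(v,e)$ the elementary scores
\[
s_{V,\theta}(f,y)=\I(\theta<v)\{\tau^{-1}\I(y\le\theta)-1\},\qquad
s_{E,\theta}(f,y)=\I(\theta<e)\{\theta-\wt y(v)\}.
\]
Their index $\omega$ ranges over $\Omega=\{V,E\}\times[0,1]$, which carries Lebesgue measure on each copy of $[0,1]$. Integrals without limits are over $\Omega$. A bounded function $\gamma\ge0$ on $\Omega$, with components $a=\gamma(V,\cdot)$ and $g=\gamma(E,\cdot)$, defines a score and its excess risk:
\[
S_\gamma(f,y)=\int\gamma(\omega)s_\omega(f,y)\,d\omega,\qquad
D_\gamma(f,P)=\E_PS_\gamma(f,Y)-\inf_{f'\in[0,1]^2}\E_PS_\gamma(f',Y).
\]
Up to a function of $y$, this is the Fissler--Ziegel score whose generators $G_1,G_2$ satisfy $a=\tau G_1'+G_2(0)$ and $g=G_2'$. Let $\Gamma=\{\gamma:0\le\gamma\le1\}$. Every score with Lipschitz generators is a multiple of one indexed by $\Gamma$.

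Each score has its own way of averaging. Put $A(v)=\int_0^va$, $G(e)=\int_0^eg$ and
\[
\Psi_\gamma(v,e)=\bigl(A(v)+G(e)v,\;G(e)\bigr).
\]
For $w$ in the unit simplex $\mathcal H_M$, a \emph{matched average} $f_t^\gamma(w)$ is any solution in $[0,1]^2$ of
\begin{equation}\label{e:match}
\Psi_\gamma(f)=\sum_{m=1}^Mw_m\Psi_\gamma(f_{tm}).
\end{equation}
A solution exists: apply the intermediate value theorem to the second coordinate and then to the first. By Lemma~\ref{l:basic} in the Appendix, $S_\gamma(f^\gamma_t(w),y)$ is convex in $w$.

Two cases are of particular interest. For the loss of Patton, Ziegel and Chen (2019), in the original units,
\begin{equation}\label{e:fz0}
\wt y(v)/e+\log(-e)-1,
\end{equation}
the matched average is given by $1/e=\sum_mw_m/e_{tm}$ and $v/e=\sum_mw_mv_{tm}/e_{tm}$. For constant $a$ and $g$, take as candidates all pairs formed from $M_1$ VaR forecasts and $M_2$ ES forecasts. Product weights then give separate arithmetic averages of the two lists, which is the form used by Wu, Zhang and Zeng (2026).

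The performance of a rule is measured by its regrets
\begin{align*}
\Ravg(\gamma)&=\sup_{w\in\mathcal H_M}\frac1n\sum_{t=1}^n\{S_\gamma(\wh f_t,Y_t)-S_\gamma(f^\gamma_t(w),Y_t)\},\\
\Rsel(\gamma)&=\max_{m\le M}\frac1n\sum_{t=1}^n\{S_\gamma(\wh f_t,Y_t)-S_\gamma(f_{tm},Y_t)\}.
\end{align*}
The supremum also runs over all solutions of \eqref{e:match}, so $\Rsel\le\Ravg$.

Our rules give a weight $\pi_{tm}(\omega)\ge0$ to each pair of a candidate and an elementary score. The weights are turned into a forecast by the following \emph{pooling step}. Define
\begin{align*}
H_V(v)&=\sum_{m=1}^M\Bigl\{\int_{v_{tm}}^v\pi_{tm}(V,\theta)\,d\theta+(v-v_{tm})\int_0^{e_{tm}}\pi_{tm}(E,\theta)\,d\theta\Bigr\},\\
H_E(e)&=\sum_{m=1}^M\int_{e_{tm}}^e\pi_{tm}(E,\theta)\,d\theta .
\end{align*}
Both functions are continuous and nondecreasing. Each has a root between the smallest and the largest of the corresponding candidate forecasts. Let $\wh v_t$ and $e_t^\circ$ be the smallest such roots, and set $\wh e_t=\min(e_t^\circ,\wh v_t)$. The ES forecast thus never exceeds the VaR forecast.

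After $Y_t$ is observed, compute the residuals
\[
\xi_t=\tau^{-1}\I(Y_t\le\wh v_t)-1,\qquad \zeta_t=\wh e_t-\wt Y_t(\wh v_t),
\]
and the functions
\begin{equation}\label{e:lin}
\begin{aligned}
l_{tm}(V,\theta)&=\xi_t\{\I(\theta<\wh v_t)-\I(\theta<v_{tm})\},\\
l_{tm}(E,\theta)&=\zeta_t\{\I(\theta<\wh e_t)-\I(\theta<e_{tm})\}+\xi_t\,\I(\theta<e_{tm})(\wh v_t-v_{tm}).
\end{aligned}
\end{equation}
They are linearized versions of the score differences $r_{tm}(\omega)=s_\omega(\wh f_t,Y_t)-s_\omega(f_{tm},Y_t)$.

\medskip
\noindent\textbf{Rule A.} With $p=\lceil2\log(2M)\rceil$, apply the pooling step to
\[
\pi_{tm}(\omega)=\Bigl(\sum_{s<t}l_{sm}(\omega)\Bigr)_+^{p-1}.
\]

\noindent\textbf{Rule B.} For constants $\mu,\lambda>0$, let $R_{tm}=\sum_{s\le t}r_{sm}$ and $\Lambda_{tm}=\lambda^{-1}\int\log(1+e^{\lambda R_{tm}})$. Apply the pooling step to
\[
\pi_{tm}=\exp(\mu\Lambda_{t-1,m})\,\gamma_{tm},\qquad \gamma_{tm}=\frac{\exp(\lambda R_{t-1,m})}{1+\exp(\lambda R_{t-1,m})}\in\Gamma .
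\]

In Rule B, each candidate is assigned a score $\gamma_{tm}$ under which it has done well against the rule so far. The candidates are then weighted exponentially.

\begin{remark}
In Rule A, each $\pi_{tm}$ is a step function with $O(t)$ steps. Hence $H_V$ and $H_E$ are piecewise linear, and the forecast at date $t$ costs $O(Mt\log(Mt))$ arithmetic operations. Rule B needs only one-dimensional integrals and roots.
\end{remark}

\section{Theoretical Results}\label{s:theory}

We begin with the choice of criterion. Let $\mathbb A=\{(v,e):0\le e\le v\le1\}$. Let $\mathcal P$ consist of the laws with finite variance and a continuous density that is positive on $[0,1]$, such that $\ES_\tau(P)>0$ and $\VaR_\tau(P)<1$. This class is convex, and $T(P)=(\VaR_\tau(P),\ES_\tau(P))$ lies in the interior of $\mathbb A$.

An \emph{ES criterion} is a function $D(e,P)\ge0$ on $[0,1]\times\mathcal P$ that is continuous in $e$ and vanishes exactly at $e=\ES_\tau(P)$. A \emph{joint criterion} is a function $D(f,P)\ge0$ on $\mathbb A\times\mathcal P$ that is twice continuously differentiable in $f$ and vanishes exactly at $f=T(P)$. Nothing else is assumed about the dependence on $P$. We call $D$ \emph{attainable} if, for every $M$, some rule satisfies
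\begin{equation}\label{e:att}
\limsup_{n\to\infty}\ \max_{m\le M}\ \frac1n\sum_{t=1}^n\E\{D(\wh f_t,P_t)-D(f_{tm},P_t)\}\le0
\end{equation}
for all candidates in $\mathbb A$ and all processes whose conditional laws stay in a finite subset of $\mathcal P$. This is a weak demand. It involves no rate, the benchmark is a single candidate, and the rule need not be an average.

\begin{thm}\label{t:char}
(i) No ES criterion is attainable. (ii) A joint criterion $D$ is attainable if and only if $D=D_\gamma$ for some continuous $\gamma\ge0$. Rule A attains all such criteria.
\end{thm}

Part (i) covers the squared error $\{e-\ES_\tau(P)\}^2$. Optimality for the true ES therefore requires some restriction on the conditional laws, such as Assumption 10(iv) of Wu, Zhang and Zeng (2026), whatever method is used. Part (ii) excludes, for example, the sum of the squared errors of VaR and ES. The impossibility already arises with two constant candidates and independent responses.

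We turn to rates. Let $L\ge1$ be a constant and define $\Xi_t=2+\tau^{-1}(2-Y_t)\I(Y_t\le1)$.

\begin{assumption}\label{a:1}
$\E_{t-1}\{(2-Y_t)^2\I(Y_t\le1)\}\le L\tau$ for all $t$.
\end{assumption}

For fixed $\tau$, Assumption~\ref{a:1} only bounds a second moment of the lower tail. For small $\tau$, it also says that the range of the forecasts lies in the tail. It implies $\E_{t-1}\Xi_t^2\le6L/\tau$. Stationarity, mixing and the existence of a density are not required. Write $\bar D_\gamma(f)=n^{-1}\sum_{t\le n}D_\gamma(f_t,P_t)$ for the average excess risk of a sequence of forecasts.

\begin{thm}\label{t:univ}
For every $n$ and every sequence of candidates and responses, Rule A satisfies
\[
\sup_{\gamma\in\Gamma}\Ravg(\gamma)\le\frac5n\Bigl\{\log(2M)\sum_{t=1}^n\Xi_t^2\Bigr\}^{1/2}.
\]
Under Assumption~\ref{a:1}, the right side has expectation at most $13\sqrt{L\log(2M)/k}$, and
\[
\E\sup_{\gamma\in\Gamma}\Bigl\{\bar D_\gamma(\wh f)-\inf_{w\in\mathcal H_M}\bar D_\gamma(f^\gamma(w))\Bigr\}_+\le35\sqrt{\frac{L\log(2M)}{k}} .
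\]
\end{thm}

Theorem~\ref{t:univ} gives asymptotic optimality in its customary form, uniformly over scores. Let $\Gamma'\subset\Gamma$, and suppose that $\mathcal E_n=\inf_{\gamma\in\Gamma'}\inf_w\bar D_\gamma(f^\gamma(w))$ satisfies $\mathcal E_n^{-1}\sqrt{\log M/k}=o_p(1)$. Then
\[
\sup_{\gamma\in\Gamma'}\frac{\bar D_\gamma(\wh f)}{\inf_{w\in\mathcal H_M}\bar D_\gamma(f^\gamma(w))}\le1+o_p(1).
\]
The ratio compares excess risks, so no irreducible noise inflates the denominator. The number of candidates may grow almost exponentially in $n\tau$. The best weights generally change with $\gamma$, so the forecast $\wh f_t$ cannot in general be an average with fixed weights.

Faster rates require the expected score to be curved in the VaR direction.

\begin{assumption}\label{a:2}
For all $t$, $Y_t\ge-L$, and $P_t(B)\ge\tau|B|/L$ for every interval $B\subset[0,1]$ of length $|B|$.
\end{assumption}

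\begin{thm}\label{t:fast}
Suppose that Assumptions~\ref{a:1} and~\ref{a:2} hold, and let $\mu=\tau/(288L^2)$.
\begin{enumerate}
\item[(i)] Rule B with $\lambda=\mu k^{-1/3}$ satisfies
\[
\E\sup_{\gamma\in\Gamma}\Rsel(\gamma)\le600L^2\Bigl(\frac{\log M}{k}+k^{-2/3}\Bigr).
\]
\item[(ii)] For a given $\gamma\in\Gamma$, the pooling step with $\pi_{tm}=\gamma\exp(\mu\int\gamma R_{t-1,m})$ satisfies $\E\,\Rsel(\gamma)\le288L^2\log M/k$.
\end{enumerate}
\end{thm}

The next theorem shows that none of these rates can be improved. Let $\Gamma_0=\{\gamma:1/20\le\gamma\le1\}$. The scores in $\Gamma_0$ are strictly consistent and agree in curvature up to a fixed factor.

\begin{thm}\label{t:lower}
Let $L\ge6$ and $2\le M\le2^k$. There is an absolute constant $c>0$ such that the following statements hold, with independent and identically distributed (i.i.d.) data in each case.
\begin{enumerate}
\item[(i)] For every $\gamma\in\Gamma_0$ and every rule, there are data satisfying Assumption~\ref{a:1} for which $\E\,\Rsel(\gamma)\ge c\sqrt{\log M/k}$.
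\item[(ii)] For every $\gamma\in\Gamma_0$ and every rule, there are data satisfying Assumptions~\ref{a:1} and~\ref{a:2} for which $\E\,\Rsel(\gamma)\ge c\log M/k$.
\item[(iii)] For every rule, there are $\gamma\in\Gamma_0$ and data satisfying Assumptions~\ref{a:1} and~\ref{a:2} for which $\E\,\Rsel(\gamma)\ge ck^{-2/3}$. Two candidates suffice, and both may have exactly correct VaR forecasts.
\end{enumerate}
\end{thm}

Theorems~\ref{t:univ}--\ref{t:lower} establish Table~\ref{tab}. In a regular problem, leaving the score unspecified costs as much as raising $\log M$ by $k^{1/3}$. It is therefore free, up to a constant factor, exactly when $\log M$ is at least of order $k^{1/3}$.

It remains to consider the arithmetic averages $\sum_mw_mf_{tm}$. Statistically they cause no difficulty. Take a $1/n$-net of $\mathcal H_M$ in the $\ell_1$ norm, with at most $(3n)^M$ points, and use the corresponding averages as candidates in Rule B. By Lemma~\ref{l:basic}(a), $|S_\gamma(f,Y_t)-S_\gamma(f',Y_t)|\le3\Xi_t\|f-f'\|_\infty$ for $\gamma\in\Gamma$, and $\E\Xi_t\le2+L$. Theorem~\ref{t:fast} thus bounds the expected regret against all arithmetic averages, under all scores at once, by a constant times $L^2\{M\log(3n)/k+k^{-2/3}\}$. This procedure takes time exponential in $M$, and our last theorem shows that the obstacle is real.

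Part (ii) of the theorem uses a standard cryptographic conjecture, the hardness of \emph{learning parity with noise}. Let $x$ be uniform on $\{-1,1\}^d$, and let $z=\pm1$ have conditional mean $\frac12\prod_{j\in I}x_j$, where $I$ is a hidden, uniformly random subset. The conjecture states that no polynomial-time algorithm distinguishes i.i.d.\ copies of $(x,z)$ from uniformly random pairs with advantage $d^{-O(1)}$.

\begin{thm}\label{t:hard}
(i) Given responses and $M$ candidate forecasts, it is NP-hard to compute, within $M^{-6}/64$, the minimum over $w\in\mathcal H_M$ of the total loss \eqref{e:fz0} of the arithmetic average.

(ii) Fix a rational $\tau$. There is a score in $\Gamma_0$ with the following property. Suppose that a rule runs in time polynomial in $M$ and $n$, and that for some constants $C,c>0$ its expected regret against the best arithmetic average is at most $M^Cn^{-c}$ for all i.i.d.\ data with $0\le Y_t\le2$. Then learning parity with noise is not hard.
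\end{thm}

Part (i) concerns the weight selection problem of joint model averaging. Part (ii) applies to rules of any form. For matched averages, by contrast, the weights for one score solve a convex program, and Rule A handles all scores in polynomial time.

\section{Conclusion}\label{s:concl}

When the conditional laws are unrestricted, the Fissler--Ziegel excess risks are the only smooth criteria under which VaR and ES forecasts can be combined optimally. A forecaster does not have to choose among them. One polynomial-time rule serves them all at the minimax rate, provided that each score is compared with its own kind of average. In regular problems, the price of serving all scores is an additive term of order $(n\tau)^{-2/3}$.

Some questions remain. The analysis requires a known range for the forecasts, and Rule B also requires $n$, $L$ and a lower bound on the response. We have not determined the optimal rate against all matched averages when Assumption~\ref{a:2} holds and $M$ is small. The results are theoretical, and the rules have yet to be compared with existing methods on data.

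\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}

\subsection{A basic lemma}

Fix a date, a forecast $\wh f=(\wh v,\wh e)$ and a comparison forecast $f=(v,e)$ in $[0,1]^2$. Define $r$ and $l$ as in Section~\ref{s:method}, with $f$ in place of $f_{tm}$, and drop the index $t$. Put $\iota_V=\I(\theta<\wh v)-\I(\theta<v)$ and $\iota_E=\I(\theta<\wh e)-\I(\theta<e)$. Define functions $b$ and $d$ on $\Omega$ by
\begin{align*}
b(V,\theta)&=|\iota_V|,& b(E,\theta)&=|\iota_E|+\I(\theta<e)|\wh v-v|,\\
d(V,\theta)&=|\iota_V|\,|\theta-\wh v|,& d(E,\theta)&=|\iota_E|\,|\theta-\wh e|+\I(\theta<e)(\wh v-v)^2.
\end{align*}

\begin{lem}\label{l:basic}
\begin{enumerate}
\item[(a)] $r\le l$, $|l|\le\Xi$ and $|r|\le\Xi b$.
\item[(b)] Under Assumption~\ref{a:2}, $\E_{t-1}(l-r)\ge d/(2L)$ if both forecasts are $\mathcal F_{t-1}$-measurable.
\item[(c)] For fixed $\wh f$ and $Y$, the integral $\int\gamma l$ is an affine function of $\Psi_\gamma(f)$.
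\item[(d)] If $\wh f_t$ comes from the pooling step, then $\sum_m\int\pi_{tm}l_{tm}\le0$ for every value of $Y_t$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\wt Y(v)-\wt Y(\wh v)=\int_v^{\wh v}\{\tau^{-1}\I(Y\le u)-1\}\,du$. Therefore
\begin{align*}
r(V,\theta)&=\iota_V\{\tau^{-1}\I(Y\le\theta)-1\},\\
r(E,\theta)&=\iota_E\{\theta-\wt Y(\wh v)\}+\I(\theta<e)\int_v^{\wh v}\{\tau^{-1}\I(Y\le u)-1\}\,du .
\end{align*}
The bounds on $|r|$ and $|l|$ follow from $|\tau^{-1}\I(Y\le u)-1|\le1+\tau^{-1}\I(Y\le1)$ and $|u-\wt Y(\wh v)|\le1+\tau^{-1}(1-Y)_+$ for $u\in[0,1]$. Subtracting from \eqref{e:lin} gives
\begin{align*}
(l-r)(V,\theta)&=\tau^{-1}\iota_V\{\I(Y\le\wh v)-\I(Y\le\theta)\},\\
(l-r)(E,\theta)&=\iota_E(\wh e-\theta)+\I(\theta<e)\,\tau^{-1}\int_v^{\wh v}\{\I(Y\le\wh v)-\I(Y\le u)\}\,du .
\end{align*}
All three terms are nonnegative, which completes (a). Under Assumption~\ref{a:2}, their conditional means are at least $|\iota_V||\theta-\wh v|/L$, $|\iota_E||\theta-\wh e|$ and $\I(\theta<e)(\wh v-v)^2/(2L)$. This proves (b). Part (c) is the identity
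\[
\int\gamma l=\xi\bigl[A(\wh v)+G(e)\wh v-\{A(v)+G(e)v\}\bigr]+\zeta\{G(\wh e)-G(e)\}.
\]
The sum in (d) equals $\xi_tH_V(\wh v_t)+\zeta_tH_E(\wh e_t)$, and $H_V(\wh v_t)=0$. If $\wh e_t=e_t^\circ$, the second term also vanishes. Otherwise $\wh e_t=\wh v_t<e_t^\circ$. In that case $H_E(\wh e_t)\le0$ and $\zeta_t=\tau^{-1}(\wh v_t-Y_t)_+\ge0$.
\end{proof}

By (a), $S_\gamma(f,y)\ge S_\gamma(\wh f,y)-\int\gamma l$, with equality at $f=\wh f$. Together with (c), this shows that $S_\gamma(f^\gamma_t(w),y)$ has an affine minorant touching it at every $w$. Hence it is convex in $w$.

\subsection{Proof of Theorem~\ref{t:char}}

\emph{Step 1: mixtures.} Let $D$ be attainable, of either type. Take $P^1,\ldots,P^N\in\mathcal P$ and positive $c_i$ with sum one. Put $\bar P=\sum_ic_iP^i$ and $K=\sum_ic_iD(\cdot,P^i)$, and let $f^*$ be the zero of $D(\cdot,\bar P)$. We claim that $f^*$ minimizes $K$.

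Fix another forecast $f$, and use the two constant candidates $f^*$ and $f$. Let $\nu_n$ be the average over $t\le n$ of the law of $\wh f_t$ when the responses are i.i.d.\ from $\bar P$. Comparison with $f^*$ in \eqref{e:att} gives $\int D(\cdot,\bar P)\,d\nu_n\to0$. By continuity and compactness, $\nu_n$ converges weakly to the point mass at $f^*$.

Now draw indices $i_1,i_2,\ldots$ independently with probabilities $c_i$. Given the indices, let the $Y_t$ be independent with laws $P^{i_t}$. Each realization of the indices is a process to which \eqref{e:att} applies. The functions $D(\cdot,P^i)$ are bounded, so Fatou's lemma allows us to average the comparison with $f$ over the indices. After averaging, the responses are i.i.d.\ from $\bar P$, and $i_t$ is independent of $\wh f_t$. Hence $\limsup_n\int K\,d\nu_n\le K(f)$. The left side is $K(f^*)$, which proves the claim.

\emph{Step 2: part (i).} Choose $P^1,P^2\in\mathcal P$ with the same ES, say $e$, and different VaR. Let $c_1=c_2=1/2$. The functions $\psi(\cdot,P^1)$ and $\psi(\cdot,P^2)$ attain their common maximum $e$ at unique, distinct points. Therefore $\ES_\tau(\bar P)=\max_v\psi(v,\bar P)<e$. It follows that $K(\ES_\tau(\bar P))>0=K(e)$, which contradicts Step 1.

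\emph{Step 3: the gradient is linear in $P$.} Let $D$ be an attainable joint criterion. Define
\[
J(f,P)=(J_1,J_2)^\top=\bigl(F(v)/\tau-1,\;e-\psi(v,P)\bigr)^\top .
\]
This is affine in $P$, and it vanishes exactly when $f=T(P)$.

Fix $f$ in the interior of $\mathbb A$. As $P$ ranges over $\mathcal P$, the triple $(J_1,J_2,F'(v))$ takes every value in $\mathcal N\times(0,\infty)$, where $\mathcal N$ is a neighbourhood of the origin. Indeed, the mass below $v$, the mean of $(v-Y)_+$ and the density at $v$ can be prescribed separately. Placing most of the remaining mass in $(v,1)$ ensures $\VaR_\tau(P)<1$, and $\ES_\tau(P)\ge\psi(v,P)=e-J_2>0$ for small $J_2$.

If $c_i\ge0$ and $\sum_ic_iJ(f,P^i)=0$, then Step 1 gives $\sum_ic_i\nabla D(f,P^i)=0$. The same holds for coefficients of either sign. To see this, write $c_i=c_i^+-c_i^-$ and $u=\sum_ic_i^+J(f,P^i)=\sum_ic_i^-J(f,P^i)$. Choose $c'>0$ and $P'\in\mathcal P$ with $c'J(f,P')=-u$. Append this term to each of the two sums, apply the nonnegative case to both, and subtract. Consequently there is a $2\times2$ matrix $h(f)$ with
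\[
\nabla D(f,P)=h(f)J(f,P)\qquad\text{for all }P\in\mathcal P .
\]
Solving for $h$ from two laws with linearly independent values of $J$ shows that $h$ is continuously differentiable.

\emph{Step 4: the form of $h$.} We have $\partial_vJ_1=F'(v)/\tau$, $\partial_eJ_1=0$, $\partial_vJ_2=J_1$ and $\partial_eJ_2=1$. Equality of the mixed derivatives of $D$ reads
\[
(\partial_eh_{11})J_1+(\partial_eh_{12})J_2+h_{12}=(\partial_vh_{21}+h_{22})J_1+(\partial_vh_{22})J_2+h_{21}F'(v)/\tau .
\]
Since $(J_1,J_2,F'(v))$ fills an open set, we may compare coefficients. This gives $h_{12}=h_{21}=0$ throughout the interior, and then $\partial_vh_{22}=0$ and $\partial_eh_{11}=h_{22}$.

The functions $h_{11}=\partial_vD/J_1$ and $h_{22}=\partial_eD/J_2$ extend continuously to $\mathbb A$, because at each point either denominator is nonzero for some $P$. Every interior point equals $T(P)$ for some $P$, and there the Hessian of $D(\cdot,P)$ is $\mathrm{diag}(h_{11}F'(v)/\tau,\,h_{22})$. Thus $h_{11},h_{22}\ge0$.

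We conclude that $h_{22}=g(e)$ and $h_{11}=a(v)+G(e)$, where $g$ and $a=h_{11}(\cdot,0)$ are continuous and nonnegative. For $\gamma=(a,g)$, the gradient of $\E_PS_\gamma(\cdot,Y)$ is also $hJ$. Both $D$ and $D_\gamma$ vanish at $T(P)$, so they are equal.

Conversely, a continuous $\gamma\ge0$ is a multiple of an element of $\Gamma$. Assumption~\ref{a:1} holds for some $L$ when the conditional laws stay in a finite subset of $\mathcal P$. Theorem~\ref{t:univ}, whose proof does not use the present theorem, then gives \eqref{e:att} for Rule A. \qed

\subsection{Proof of Theorem~\ref{t:univ}}

Let $\|\cdot\|_p$ be the $L^p$ norm on $\Omega\times\{1,\ldots,M\}$, a space of total mass $2M$. For $p\ge2$ we use the smoothness inequality (Pinelis, 1994, Proposition 2.1)
\begin{equation}\label{e:smooth}
\|x+y\|_p^2\le\|x\|_p^2+2\|x\|_p^{2-p}\langle|x|^{p-1}\mathrm{sign}(x),y\rangle+(p-1)\|y\|_p^2 ,
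\end{equation}
in which the middle term is zero if $x=0$.

Put $W_t=\sum_{s\le t}l_s$, and apply \eqref{e:smooth} with $x=(W_{t-1})_+$ and $y=l_t$. The middle term is nonpositive by Lemma~\ref{l:basic}(d). Moreover, $(W_t)_+\le|x+y|$ and $\|l_t\|_p^2\le(2M)^{2/p}\Xi_t^2\le\mathrm{e}\,\Xi_t^2$, where $\mathrm{e}$ is Euler's number. Since $p-1\le2\log(2M)$, induction gives
\begin{equation}\label{e:W}
\|(W_n)_+\|_p^2\le2\mathrm{e}\log(2M)\sum_{t=1}^n\Xi_t^2 .
\end{equation}
By Lemma~\ref{l:basic}(a), (c) and \eqref{e:match},
\begin{equation}\label{e:key}
S_\gamma(\wh f_t,Y_t)-S_\gamma(f_t^\gamma(w),Y_t)\le\sum_mw_m\int\gamma\,l_{tm}.
\end{equation}
For $\gamma\in\Gamma$, the sum of the right side over $t$ is at most $\int\max_m(W_{nm})_+\le2\|(W_n)_+\|_p$. This proves the first bound, because $2\sqrt{2\mathrm{e}}<5$. The bound on its expectation follows from Jensen's inequality and $5\sqrt6<13$.

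For the last statement, let $Z_n=\sum_{t\le n}(\E_{t-1}l_t-l_t)$. When \eqref{e:smooth} is applied to this martingale, the middle term has mean zero. Hence $\E\|Z_n\|_p^2\le8\mathrm{e}\log(2M)\sum_t\E\Xi_t^2$. Taking conditional expectations in \eqref{e:key} and summing gives, for all $\gamma\in\Gamma$ and all $w$,
\[
n\{\bar D_\gamma(\wh f)-\bar D_\gamma(f^\gamma(w))\}\le2\|(W_n)_+\|_p+2\|Z_n\|_p .
\]
By \eqref{e:W} and $\E\Xi_t^2\le6L/\tau$, the right side has mean at most $6\{12\mathrm{e}L\log(2M)\,n/\tau\}^{1/2}$. Finally, $6\sqrt{12\mathrm{e}}<35$. \qed

\subsection{Proof of Theorem~\ref{t:fast}}

We first record two inequalities. For $\gamma\in\Gamma$ and $0<u\le1$,
\begin{equation}\label{e:two}
\Bigl(\int\gamma b\Bigr)^2\le6\int\gamma d,\qquad\int\gamma b^2\le\frac2u\int\gamma d+3u .
\end{equation}
For the first, split $\int\gamma b$ into its three terms. A function $0\le\phi\le1$ supported on one side of a point $x$ satisfies $(\int\phi)^2\le2\int\phi(\theta)|\theta-x|\,d\theta$. This handles the terms with $\iota_V$ and $\iota_E$. The square of the third term is at most $\int_0^eg(\theta)\,d\theta\,(\wh v-v)^2$. For the second inequality, use $b(E,\theta)^2\le2|\iota_E|+2\I(\theta<e)(\wh v-v)^2$. Then use $1\le|\theta-x|/u+\I(|\theta-x|\le u)$ on the supports of $\iota_V$ and $\iota_E$, with $x=\wh v$ and $x=\wh e$ respectively.

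Consider Rule B, and fix $t$ and $m$. Write $\gamma,r,l,b,d$ for the quantities belonging to candidate $m$ at date $t$. The assumptions give $\Xi_t\le6L/\tau$ and $\E_{t-1}\Xi_t^2\le6L/\tau$. Since $|r|\le2\Xi_t$ and $\lambda\le\mu$, we have $\lambda|r|\le\mu|r|\le1/24$.

For $|y|\le1$,
\[
\log(1+e^{x+y})-\log(1+e^x)\le\frac{e^x}{1+e^x}(e^y-1)\le\frac{e^x}{1+e^x}(y+y^2).
\]
It follows that
\[
\Lambda_{tm}-\Lambda_{t-1,m}\le U:=\int\gamma(r+\lambda r^2).
\]
Here $\mu|U|\le1$, and by \eqref{e:two}, $U^2\le2\Xi_t^2(\int\gamma b)^2\le12\Xi_t^2\int\gamma d$.

Take $u=48L^2\lambda/\tau\le1$. Lemma~\ref{l:basic}(a), (b) and \eqref{e:two} yield
\begin{align*}
\E_{t-1}(U+\mu U^2)&\le\E_{t-1}\int\gamma l-\frac1{2L}\int\gamma d+\frac{6L\lambda}{\tau}\Bigl(\frac2u\int\gamma d+3u\Bigr)+\frac{72L\mu}{\tau}\int\gamma d\\
&=\E_{t-1}\int\gamma l+\beta,\qquad\beta=864L^3\lambda^2/\tau^2 .
\end{align*}
The terms in $\int\gamma d$ cancel because each of the two positive coefficients equals $1/(4L)$.

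Let $\Phi_t=\sum_m\exp(\mu\Lambda_{tm})$. Use $e^{\mu U}\le1+\mu(U+\mu U^2)$, multiply by $\exp(\mu\Lambda_{t-1,m})$ and sum over $m$. The terms containing $l$ add up to $\mu\,\E_{t-1}\sum_m\int\pi_{tm}l_{tm}$, which is nonpositive by Lemma~\ref{l:basic}(d). Thus $\E_{t-1}\Phi_t\le(1+\mu\beta)\Phi_{t-1}$. Since $\Lambda_{0m}=2\log2/\lambda$, Jensen's inequality gives
\[
\E\max_m\Lambda_{nm}\le\frac1\mu\log\E\Phi_n\le\frac{\log M}\mu+\frac{2\log2}\lambda+n\beta .
\]
On the other hand, $n\sup_{\gamma\in\Gamma}\Rsel(\gamma)=\max_m\int(R_{nm})_+\le\max_m\Lambda_{nm}$. Substituting the values of $\mu$ and $\lambda$ proves (i).

For (ii), repeat the argument with the fixed $\gamma$, with $\Lambda_{tm}=\int\gamma R_{tm}$ and with $U=\int\gamma r$. The terms involving $\lambda$ are absent and $\Lambda_{0m}=0$. Hence $\E\max_m\Lambda_{nm}\le\mu^{-1}\log M$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

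\emph{Part (i).} Let $Y_t=1/2$ with probability $\tau$, and $Y_t=2$ otherwise. Let the candidate $f_{tm}$ equal $f^0=(1/2,1/2)$ or $f^1=(1,1/2)$, according to independent fair coins. The forecast $f^0$ minimizes the expected score, so no rule improves on it in expectation. Moreover,
\[
S_\gamma(f^1,Y_t)-S_\gamma(f^0,Y_t)=\kappa\,\eta_t,\qquad\eta_t=\tau^{-1}\I(Y_t=1/2)-1,
\]
where $\kappa=A(1)-A(1/2)+G(1/2)/2\ge1/40$. Since $\E\eta_t=0$, we obtain
\[
n\,\E\,\Rsel(\gamma)\ge\frac\kappa2\,\E\max_m\sum_t\varepsilon_{tm}\eta_t
\]
for independent random signs $\varepsilon_{tm}$.

Condition on the responses. By Jensen's inequality, deleting the dates with $Y_t=2$ can only lower the expectation. On the remaining dates $\eta_t\ge1/(2\tau)$, and with probability at least $1/2$ there are at least $\lfloor k\rfloor\ge k/2$ of them. The expected maximum of $M$ independent sums of $N$ random signs is at least an absolute constant times $\{N\min(N,\log M)\}^{1/2}$. The right side is therefore at least a constant times $\tau^{-1}\sqrt{k\log M}$, which proves (i).

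\emph{A construction for parts (ii) and (iii).} For $e\in[5/16,7/16]$, let $Q_e$ have density
\[
\frac{4\tau}3\Bigl\{1+\frac{64}3\Bigl(e-\frac38\Bigr)\Bigl(y-\frac38\Bigr)\Bigr\}\ \text{ on }[0,3/4],\qquad\frac{4\tau}3\ \text{ on }(3/4,1],
\]
and put its remaining mass at $2$. The factor in braces lies in $[1/2,3/2]$. The law $Q_e$ has VaR $3/4$ and ES $e$, and it satisfies both assumptions with $L=6$. Direct integration gives
\[
\mathrm{KL}(Q_e,Q_{e'})\le\chi^2(Q_e,Q_{e'})\le43\tau(e-e')^2 .
\]
Since $\psi(v,Q_{e^*})\le e^*$, every forecast $(v,e)$ satisfies
\begin{equation}\label{e:low}
D_\gamma((v,e),Q_{e^*})\ge\int_{e^*}^eg(\theta)(\theta-e^*)\,d\theta ,
\end{equation}
with equality if $v=3/4$.

Take $N$ nonoverlapping intervals $B_j=[x_j-\delta,x_j+2\delta]$ inside $[5/16,7/16]$. Let the predictor $X_t$ be uniform on the cells $(j,i)$, where $j\le N$ and $i\le q$. The candidates are indexed by $m\in\{0,1\}^q$, with duplicates if $M>2^q$. In cell $(j,i)$, candidate $m$ forecasts $(3/4,\,x_j+\delta m_i)$. The response in that cell has law $Q_{e^*}$ with $e^*=x_j+\delta\sigma_{ji}$. The bits $\sigma_{ji}$ are drawn once, independently and uniformly. Write $e_t^*$ for the true ES at date $t$.

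Suppose that $43k\delta^2/(Nq)\le1/50$. Changing one bit then changes the law of the whole sample by at most $1/50$ in Kullback--Leibler divergence. By Pinsker's inequality, it changes it by at most $1/10$ in total variation. A forecast within $\delta/2$ of $e_t^*$ reveals the bit of the current cell. Therefore, averaging over the bits, $\Pr(|\wh e_t-e_t^*|\ge\delta/2)\ge9/20$ for every $t\le n$, and
\begin{equation}\label{e:ass}
\E\,\tfrac12\min(|\wh e_t-e_t^*|,\delta)^2\ge\delta^2/20 .
\end{equation}

\emph{Part (ii).} Take $N=1$, $q=\lfloor\log_2M\rfloor$ and $\delta=\sqrt{q/k}/48$. The conditions above hold, and one candidate is exactly correct in every cell. By \eqref{e:low} and \eqref{e:ass}, some choice of the bits gives an expected regret of at least $\delta^2/400$.

\emph{Part (iii).} Take $q=1$, $\delta=k^{-1/3}/48$ and $N=\lfloor1/(24\delta)\rfloor\ge1/(48\delta)$. The intervals fit, and $43k\delta^2/N\le43/48^2<1/50$. For $m\in\{0,1\}$, define $\gamma_m\in\Gamma_0$ as follows. Let $a=1$. Let $g=1$ on the intervals $B_j$ with $\sigma_{j1}=m$, and $g=1/20$ elsewhere.

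At each date one candidate, say $m$, is correct and has zero excess risk. By \eqref{e:low}, the rule has $\gamma_m$-excess risk at least $\frac12\min(|\wh e_t-e_t^*|,\delta)^2$. The other candidate has $\gamma_{1-m}$-excess risk $\delta^2/40$. Averaging over the bits and using \eqref{e:ass}, we get
\[
\E\{\Rsel(\gamma_0)+\Rsel(\gamma_1)\}\ge\delta^2/20-\delta^2/40=\delta^2/40 .
\]
Hence $\E\,\Rsel(\gamma_m)\ge\delta^2/80$ for some $m$ and some choice of the bits. \qed

\subsection{Proof of Theorem~\ref{t:hard}}

\emph{Part (i).} Consider a graph on $M$ vertices with edge set $\mathcal E$ and clique number $K$. Motzkin and Straus (1965) showed that
\[
\max_{w\in\mathcal H_M}2\sum_{\{i,j\}\in\mathcal E}w_iw_j=1-1/K .
\]
Put $\epsilon=1/(4M^2)$. For $z\in\{1/4,3/4\}$ and $b\in\{0,\pm1\}^M$, create two observations with $y=0$. In both, all VaR forecasts equal $-z$. The ES forecasts are $-(1+\epsilon b_m)$ in the first and $-(1-\epsilon b_m)$ in the second. With $x=\epsilon^2(b^\top w)^2\le1/16$, the total loss \eqref{e:fz0} of the arithmetic average on this pair is
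\[
\frac{2z}{1-x}+\log(1-x)-2=2z-2+(2z-1)x+\rho,\qquad|\rho|\le2\epsilon^4 .
\]
Let $u_1,\ldots,u_M$ be the unit vectors. For each edge $\{i,j\}$, include the pairs with $(z,b)=(1/4,u_i+u_j)$ and $(z,b)=(3/4,u_i-u_j)$. The total loss is then
\[
-2|\mathcal E|-2\epsilon^2\sum_{\{i,j\}\in\mathcal E}w_iw_j ,
\]
up to an error of at most $4|\mathcal E|\epsilon^4\le\epsilon^2/(8M^2)$. Knowing the minimum within $M^{-6}/64=\epsilon^2/(4M^2)$ therefore determines $1/K$ within $3/(8M^2)$. This determines $K$, which is NP-hard to compute.

\emph{Part (ii).} The reduction adapts those of Kalai et al.\ (2008) and Goel, Karmalkar and Klivans (2019). Take $a=1$ and $g(\theta)=\frac12+\frac12\I(\theta>1/2)$. Given a pair $(x,z)$, let $Y=(1+z)/2$ with probability $\tau$, and $Y=2$ otherwise. Use $M=2d+2$ candidates, all with $v=1$. Their ES forecasts are $0$, $1$ and $(1\pm x_j)/2$ for $j\le d$. Let $f^0=(1,1/2)$, run the rule, and compute the bounded statistic
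\[
\mathcal T=\frac1n\sum_{t=1}^n\{S_\gamma(\wh f_t,Y_t)-S_\gamma(f^0,Y_t)\}.
\]
If the pairs are uniformly random, then $f^0$ minimizes the conditional expected score, so $\E\mathcal T\ge0$.

Suppose instead that $\E(z\mid x)=\chi/2$, where $\chi=\prod_{j\in I}x_j$ and $|I|\ge2$. The case $|I|<2$ has negligible probability. Then $\E\{\wt Y(1)\mid x\}=1/2+\chi/4$.

The parity $\chi$ alternates in sign along the possible values of $\Sigma=\sum_{j\in I}x_j$. It is thus an affine function of $\Sigma$ plus fewer than $d$ terms of the form $\pm2(\Sigma-\alpha)_+$ with $|\alpha|\le d$. Since $\E\chi^2=1$ and $\chi$ is orthogonal to affine functions of $x$, some $\alpha$ satisfies $|\E\chi(\Sigma-\alpha)_+|\ge1/(2d)$. Replacing one $x_j$ by $-x_j$ in $\Sigma$ if necessary, we may assume that this expectation is positive.

Let $u=\epsilon(\Sigma-\alpha)$ with $\epsilon=1/(64d^3)$. The forecast $(1,1/2+u)$ is an arithmetic average of the candidates with fixed weights. Its expected score minus that of $f^0$ is at most
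\[
\E\Bigl\{\frac{u^2}2-\frac{\chi\,(u+u_+)}8\Bigr\}\le2\epsilon^2d^2-\frac\epsilon{16d}=-\frac1{2048\,d^4}.
\]
For $n$ equal to a sufficiently large power of $d$, the regret bound gives $\E\mathcal T\le-1/(4096\,d^4)$. The test that accepts with a probability affine in $\mathcal T$ runs in polynomial time. It distinguishes the two cases with advantage of order $d^{-4}$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Banerjee, A., Guo, X. and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Transactions on Information Theory} 51.
\item Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6.
\item Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. \emph{Algorithmic Learning Theory}.
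\item Ehm, W., Gneiting, T., Jordan, A. and Kr\"uger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society B} 78.
\item Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44.
\item Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. Preprint.
\item Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} 106.
\item Goel, S., Karmalkar, S. and Klivans, A. (2019). Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. \emph{Neural Information Processing Systems}.
\item Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. \emph{Innovations in Theoretical Computer Science}.
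\item He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{Journal of the Royal Statistical Society B} 85.
\item Hu, L., Tian, K. and Yang, C. (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
\item Jiao et al.\ (2025). Jackknife model averaging for joint VaR and ES forecasts, as cited and described in Wu, Zhang and Zeng (2026).
\item Kalai, A. T., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. \emph{SIAM Journal on Computing} 37.
\item Kot{\l}owski, W., Koolen, W. M. and Malek, A. (2016). Online isotonic regression. \emph{Conference on Learning Theory}.
\item Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. \emph{Neural Information Processing Systems}.
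\item Luo, H., Senapati, S. and Sharan, V. (2025). Simultaneous swap regret minimization via KL-calibration. Preprint.
\item Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics} 17.
\item Neyman, E. and Roughgarden, T. (2023). From proper scoring rules to max-min optimal forecast aggregation. \emph{Operations Research} 71.
\item Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. \emph{Foundations of Computer Science}.
\item Osband, K. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\item Patton, A. J. (2020). Comparing possibly misspecified forecasts. \emph{Journal of Business and Economic Statistics} 38.
\item Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and value-at-risk). \emph{Journal of Econometrics} 211.
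\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.
\item Taylor, J. W. (2020). Forecast combinations for value at risk and expected shortfall. \emph{International Journal of Forecasting} 36.
\item Wu, J., Zhang, X. and Zeng, J. (2026). Expected shortfall model averaging. arXiv:2608.26805.
\item Ziegel, J. F., Kr\"uger, F., Jordan, A. and Fasciati, F. (2020). Robust forecast evaluation of expected shortfall. \emph{Journal of Financial Econometrics} 18.
\end{list}

\end{document}
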